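# Computable Performance Guarantees for Evolving Tasks with Unknown Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for evolving tasks increase the effective sample size (ESS) of a task by borrowing samples from its neighbours. The bounds that quantify this gain depend on the unknown size of the changes between tasks. This paper determines how much of the gain can be certified from the samples alone.

For random walks with log-concave changes of arbitrary, unknown and time-varying size, we give computable error bounds for every VC class and for minimax risk classifiers. With known variances, the forward and backward ESSs of a task add up. We prove that the ESS that can be certified is their *minimum*, with bounds that match up to universal constants for every variance sequence and every small failure probability.

For general random walks, no gain can be certified for a given task. It can be certified for most of $k$ tasks with $n\le k$ samples each, up to a sharp ceiling $(nk)^{8/9}$. For martingales the sharp ceiling is $(nk)^{4/5}$.

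## 1. Introduction

Multi-source domain adaptation (MDA), multi-task learning (MTL), classification under concept drift (SCD) and continual learning (CL) all involve sequences of tasks. Álvarez, Mazuelas and Lozano (2025) treat them together by modelling the task distributions as a random walk with zero-mean increments. They track feature expectations with Kalman recursions, characterize the resulting ESS, and report a minimax risk as a bound on the error probability.

That number is guaranteed to be a bound when the estimation error lies within the chosen confidence vector. The confidence vector is calibrated by the variances of the changes. These are replaced in practice by estimates, whose accuracy enters the theorems through an unknown coefficient $\kappa$. This leaves open whether a learner can *know*, and not only enjoy, the benefit of other tasks.

**Related work:** Discrepancy bounds for drifting distributions (Mohri and Muñoz Medina, 2012) contain the unknown drift. Adaptive methods attain such bounds up to logarithmic factors (Mazzetto and Upfal, 2023; Han et al., 2024; Baby et al., 2025), but the bounds they attain cannot be evaluated. Confidence sequences give computable bounds for risks averaged over time (Podkopaev and Ramdas, 2022; Lamaakal et al., 2026), which do not control individual tasks.

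For deterministic signals, confidence intervals cannot adapt to unknown smoothness (Low, 1997). Known remedies assume self-similarity (Giné and Nickl, 2010) or a shape constraint (Cai et al., 2013). Asking only for accuracy on average allows limited adaptation (Li, 1989; Cai et al., 2014), which in our notation stops at an ESS of $n\sqrt k$.

We use several earlier ideas. A single observation with unknown scale yields a confidence interval (Abbott and Rosenblatt, 1963; Blachman and Machol, 1987), and so do two estimates with unknown unequal variances (Ibragimov and Müller, 2010). Our consistency check between windows is a variant of Lepski's (1990) method. We estimate squared errors by U-statistics, as do Robins and van der Vaart (2006), and the lower bound on the ceilings uses the usual chi-squared argument for mixtures.

**Our contribution:** The main results are the following.

- We show that agreement between preceding and succeeding tasks certifies the task between them. This gives computable discrepancy bounds, with no restriction on how the size of the changes varies over time (Theorem 1).
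- We obtain valid bounds for minimax risk classifiers in which each feature selects its own window (Theorem 2).
- We determine the optimal width of a guarantee for a given task and rule, jointly in the sample size, the variance sequence and the confidence level (Theorem 3).
- We find the exact ceilings for guarantees that hold for most tasks (Theorem 4).

At a fixed confidence level, the results are summarized below. Here $n_j^{\to}$ and $n_j^{\leftarrow}$ are the forward and backward ESSs, and $d$ is the average variance of the changes.

| Zero-mean changes | Guarantee for | Certifiable ESS |
|---|---|---|
| Independent, log-concave | a given task | $\min(n_j^{\to},n_j^{\leftarrow})$ |
| Independent | a given task | $n$ |
| Independent | most tasks | $n+\sqrt{n/d}$, up to the ceiling $(nk)^{8/9}$ |
| Martingale | most tasks | $n+\sqrt{n/d}$, up to the ceiling $(nk)^{4/5}$ |

Section 2 sets up the problem, Section 3 constructs the guarantees, and Section 4 establishes their limits. Section 5 returns to the four scenarios. Longer proofs are in the appendices.

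## 2. Preliminaries

**Notation.** We write $\nu f=\int f\,d\nu$. The letters $c,C$ denote positive universal constants that may change between lines, and $C_\delta$ depends only on $\delta$.

### 2.1 Problem formulation

The tasks are random distributions $p_1,\dots,p_k$ on $\mathcal X\times\mathcal Y$, with changes $\varepsilon_j=p_j-p_{j-1}$. Given the tasks, the sample sets $D_1,\dots,D_k$ are independent, and $D_j$ consists of $n$ i.i.d. draws from $p_j$. Probabilities refer to both tasks and samples. Let $\mathcal G_j$ be the $\sigma$-algebra generated by $p_1,\dots,p_j,D_1,\dots,D_j$.

Let $\mathcal F$ be a countable class of functions with values in $[-1,1]$, and let $\|\nu\|=\sup_{f\in\mathcal F}|\nu f|$. We take a known $V\ge1$ such that
$$E\Big\|\frac1N\sum_{i=1}^N(\delta_{Z_i}-P_i)\Big\|\le\sqrt{V/N}$$
for all $N$ and all independent $Z_i\sim P_i$. One can use $V=1$ for a single function, and a constant times the VC dimension for the 0-1 losses of a binary class.

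We consider three increasingly strong assumptions.

- **(Mart-A)** $E[\varepsilon_{j+1}f\mid p_1,\dots,p_j]=0$ for every bounded $f$.
- **(Evo-A)** In addition, $p_1,\varepsilon_2,\dots,\varepsilon_k$ are independent.
- **(LC-A)** In addition, the finite-dimensional marginals of each $(\varepsilon_jf)_{f\in\mathcal F}$ are log-concave, possibly degenerate.

(Evo-A) is the assumption of Álvarez et al. (2025). (LC-A) holds, for example, if each change combines finitely many arbitrary fixed signed measures with independent coefficients uniform on $[-1,1]$. It imposes no relation between the sizes or directions of different changes. Coverage statements are preserved under mixtures, so sizes and directions may also be drawn in advance from any process.

### 2.2 Effective sample sizes and minimax risk classifiers

For a function $f$, let $d_i=E(\varepsilon_if)^2$. Set $n_1^{\to}=n_k^{\leftarrow}=n$ and
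$$n_j^{\to}=n+\frac1{1/n_{j-1}^{\to}+d_j},\qquad n_j^{\leftarrow}=n+\frac1{1/n_{j+1}^{\leftarrow}+d_{j+1}},\qquad \underline n_j=\min(n_j^{\to},n_j^{\leftarrow}).$$
With unit sampling variance and known $d_i$, Theorems 3 and 5 of Álvarez et al. (2025) give the ESS $n_j^{\to}$ for forward learning and $n_j^{\to}+n_j^{\leftarrow}-n$ for forward and backward learning.

Let $\ell(h,p)$ be the error probability of a rule $h$ under $p$. The minimax risk classifier (MRC) for a set $\mathcal U$ of distributions attains $R(\mathcal U)=\min_h\sup_{p\in\mathcal U}\ell(h,p)$. Given a feature mapping $\Phi$ into $\mathbb R^m$, each $\mu\in\mathbb R^m$ defines a rule $h_\mu$ with
$$\ell(h_\mu,p)\le1-\mu^\top p\Phi+\varphi(\mu)\quad\text{for all }p,\tag{1}$$
where $\varphi(\mu)=\sup_{x,\ \emptyset\ne S\subseteq\mathcal Y}(\sum_{y\in S}\Phi(x,y)^\top\mu-1)/|S|$ (Mazuelas et al., 2023). As in Álvarez et al. (2025), $R_j^\infty$ and $\mu_j^\infty$ denote the minimum and a minimizer of the right side of (1) at $p=p_j$.

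## 3. Determining uncertainty sets without knowing the changes

This section computes, for a task $j$, an estimate of $p_j$ and a radius that bounds its error.

### 3.1 General function classes

For $l\ge0$, let $\hat p_l^-$ and $\hat p_l^+$ be the empirical distributions of the $2^l$ tasks at distances $2^l-1,\dots,2^{l+1}-2$ before and after $j$. At level $0$ both use $D_j$. A level is *available* if all these tasks exist. Put
$$s_l=\sqrt{V/(n2^l)},\qquad r_l=80s_l .$$

**Algorithm 1.** Accept an available level $l$ if
$$\|\hat p_l^--\hat p_l^+\|\le r_l\quad\text{and}\quad\|\hat p_l^--\hat p_{l'}^-\|\le(1+l-l')\,r_{l'}\ \text{ for all }l'<l.$$
Level $0$ is always accepted. Let $\hat l$ be the largest accepted level, and return $\hat p=\hat p^-_{\hat l}$ and $\hat r=r_{\hat l}$.

The benchmark is the discrepancy bound of the best symmetric window,
$$\rho_j=\min_{0\le W\le\min(j-1,\,k-j)}\Big\{\sqrt{\frac V{n(W+1)}}+E\|p_{j+W}-p_{j-W}\|\Big\}.$$

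**Theorem 1.** *Under (LC-A), for every $j$ and $t\ge1$:*

*(a) $P(\|\hat p-p_j\|>t\hat r)\le C/t$;*

*(b) $E\hat r^2\le C\rho_j^2$ and $P(\hat r\le\rho_j/t)\le C/t$;*

*(c) $E\|\hat p-p_j\|^2\le C\rho_j^2$.*

*If $\mathcal F$ is a single function and $V=1$, then $\rho_j\le4/\sqrt{\underline n_j}$.*

*Proof.* See Appendix A. ∎

Let $\mathcal F$ be the losses of a VC class. With probability $1-\delta$, the observed number $C\hat r/\delta$ bounds $|\ell(h,p_j)-\ell(h,\hat p)|$ for every rule in the class. Twice that number bounds the excess risk of the empirical risk minimizer. By (b), the radius has the order of the unobservable bound $\rho_j$.

The idea is that task $j$ can differ from two agreeing windows only if the changes after $j$ cancel those before it. Log-concavity makes this unlikely whatever the sizes of the changes. The probabilities of accidental agreement decay geometrically with the level, so searching over levels costs no logarithmic factor.

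### 3.2 Multidimensional adaptation

Let $\Phi$ have components in $[-1,1]$. Run Algorithm 1 separately on each component with $V=1$, obtaining estimates $\hat\tau^{(i)}$ and radii $\hat r^{(i)}$. Let $\underline n_j^{(i)}$ be the value of $\underline n_j$ for component $i$.

**Theorem 2.** *Suppose each component satisfies (LC-A). Let $h$ be the MRC for*
$$\mathcal U=\{p:\|p\Phi-\hat\tau\|_2\le\lambda\},\qquad\lambda=C\delta^{-3/2}\|\hat r\|_2 .$$
*With probability at least $1-\delta$,*
$$\ell(h,p_j)\le R(\mathcal U)\le R_j^\infty+2\lambda\|\mu_j^\infty\|_2 .$$
*Moreover, $E\lambda^2\le C\delta^{-3}\sum_i1/\underline n_j^{(i)}$.*

*Proof.* Let $\rho^{(i)}$ be the benchmark for component $i$, and let $\rho$ be the vector of these benchmarks. By Theorem 1(c) and Markov's inequality, $\|\hat\tau-p_j\Phi\|_2\le C\delta^{-1/2}\|\rho\|_2$ with probability $1-\delta/2$. By Theorem 1(b) with $t=C/\delta$ and Markov's inequality, with probability $1-\delta/2$,
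$$\sum_i(\rho^{(i)})^2\,\mathbb 1\{\hat r^{(i)}\le\rho^{(i)}/t\}\le\|\rho\|_2^2/2 .$$
The latter event implies $\|\rho\|_2\le\sqrt2\,t\|\hat r\|_2$.

On both events $p_j\in\mathcal U$, which gives the first inequality. Every $p\in\mathcal U$ then has $\|p\Phi-p_j\Phi\|_2\le2\lambda$, so (1) with $\mu=\mu_j^\infty$ gives the second. The last claim follows from Theorem 1. ∎

Each feature contributes according to its own ESS, and no union bound over features is needed.

## 4. Effective sample sizes that can be certified

This section gives matching upper and lower bounds, first for a given task and then for most tasks.

### 4.1 Guarantees for a given task

Let $\mathcal F=\{f\}$ and $\theta_j=p_jf$. In the lower bounds, $f$ takes the values $\pm1$ and attains both. This is the case for twice the 0-1 loss of a deterministic rule minus one. Define
$$\Lambda_j=\min\Big\{1,\ \sqrt{\frac1n\log\Big(1+\frac n{\delta^2\,\underline n_j}\Big)}\Big\}.$$

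**Theorem 3.** *Let $0<\delta\le c$.*

*(a) There is an interval, computed from the samples and $\delta$, that under every (LC-A) process contains $\theta_j$ with probability at least $1-\delta$ and has expected length at most $C\Lambda_j$.*

*(b) For every sequence $(d_i)$ with $\sum_i\sqrt{d_i}\le c$, there is an (LC-A) process $P^0$ with these variances and the following property. If a statistic $\hat U$ satisfies $P(\theta_j\le\hat U)\ge1-\delta$ for all (LC-A) processes, then*
$$P^0(\hat U>\theta_j+c\Lambda_j)\ge1/2 .$$

*(c) If $\hat U$ is valid for all (Evo-A) processes, then (b) holds with $\underline n_j$ replaced by $n$.*

*Proof.* See Appendix B. ∎

The condition on $(d_i)$ loses only a constant, because (Evo-A) forces $\sum_i\sqrt{d_i}\le2$ (see (13) below). The lower bound holds for each variance sequence separately, even when $\hat U$ is designed for that sequence.

For fixed $\delta$, the optimal width has order $\underline n_j^{-1/2}$. Thus the sum of the two ESSs is replaced by their minimum. The factor $1/\delta$ in Theorem 1 is also unavoidable, until the width reaches the single-task scale $n^{-1/2}$.

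By (c), log-concavity cannot simply be dropped. Under (Evo-A) alone, no way of estimating the variances gives a guarantee for task $j$ that improves on single-task learning by more than a constant.

### 4.2 Guarantees for most tasks

Log-concavity is unnecessary if a small fraction of tasks may be missed. Suppose $2\le n\le k$ and $\|\Phi\|_2\le1$. Let $d=k^{-1}\sum_jE\|\varepsilon_j\Phi\|_2^2$, and set
$$\bar n=(nk)^{4/5}\ \text{ for (Mart-A)},\qquad\bar n=(nk)^{8/9}\ \text{ for (Evo-A)}.$$

**Theorem 4.** *Fix either model and $\delta\in(0,1/10]$.*

*(a) There are statistics $\hat\tau_1,\dots,\hat\tau_k,\hat\lambda$ such that, for every process in the model, with probability at least $1-\delta$ all but $\delta k$ tasks satisfy $\|\hat\tau_j-p_j\Phi\|_2\le\hat\lambda$. Moreover,*
$$E\hat\lambda\le C_\delta\min\{n+\sqrt{n/d},\ \bar n\}^{-1/2}.$$

*(b) Let $nk\ge C$, and let $f$ be as in Theorem 3(b). Suppose that, for every process in the model, with probability at least $1-\delta$ the statistics $\hat U_j$ satisfy $p_jf\le\hat U_j$ for all but $\delta k$ tasks. Then there is a constant sequence of tasks for which, with probability at least $1/2$, at least half of the tasks have $\hat U_j\ge p_jf+c/\sqrt{\bar n}$.*

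*Proof.* See Appendix C. ∎

For constant variances, the ESS of Álvarez et al. (2025) has order $\min\{n+\sqrt{n/d},\,nk\}$. Part (a) certifies it up to $\bar n$, and yields MRC bounds as in Theorem 2. Part (b) shows that $\bar n$ cannot be exceeded even if the tasks never change. Both ceilings are polynomially larger than the limit $n\sqrt k\le(nk)^{3/4}$ for arbitrary drift.

## 5. Implementation in multiple scenarios

In MTL, Algorithm 1 applies to each task. In CL, a task followed by $b$ others has $\underline n_j\le n(1+b)$. In MDA and SCD the target is last, so $\underline n_k=n$ even if it has its own samples. Backward learning therefore has a second role: it is what makes the gain of a given task certifiable.

The next result gives two complements. If the changes are identically distributed, earlier tasks can replace the missing future. Also, the claimed error of any forward learner can be audited without a complexity bound.

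**Proposition 5.** *Assume (LC-A) and let $t\ge1$.*

*(a) Suppose the changes are identically distributed and $k\ge3$. Run Algorithm 1 at $j=\lfloor k/3\rfloor$, and let $\tilde p_l$ be the analogue of $\hat p_l^-$ for task $k$. Then $P(\|\tilde p_{\hat l}-p_k\|>t\hat r)\le C/t$.*

*(b) Let $f\in\mathcal F$ and $\hat\theta$ be computed in any way from $D_1,\dots,D_j$, and define $r_l$ with $V=1$. With probability at least $1-C/t$, every available $l\ge1$ with $|\hat p_l^+f-\hat\theta|\le r_l$ satisfies $|p_jf-\hat\theta|\le tr_l$.*

*Proof.* See Appendix A. ∎

## 6. Conclusion

This paper shows when the benefit of evolving tasks can be verified from data. For a given task, it is limited by the weaker of the two temporal directions and requires more than independent zero-mean changes. For most tasks, zero-mean changes suffice up to a sharp ceiling. The constants are not optimized, and we do not claim that the dependence on $\delta$ in Theorems 2 and 4 is optimal.

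## Appendix A. Proofs of Theorem 1 and Proposition 5

For every log-concave random vector $X$, not necessarily centered, and every seminorm,
$$P(\|X\|\le x)\le\frac{Cx}{E\|X\|},\qquad(E\|X\|^q)^{1/q}\le Cq\,E\|X\|\quad(q\ge1).\tag{2}$$
These inequalities are due to Latała (1999) and Borell (1974), respectively. They extend to our countable supremum by monotone convergence. Log-concavity is preserved by affine maps and independent sums.

Write $\hat p_l^\pm-p_j=X_l^\pm+\xi_l^\pm$, where $X_l^\pm$ is the conditional mean given the tasks. Let
$$y_l=\frac{\|X_l^-\|+\|X_l^+\|}{r_l},\qquad z_l=\frac{\|\xi_l^-\|+\|\xi_l^+\|}{r_l}.$$
Given the tasks, the $z_l$ are independent, since different levels use disjoint samples. Each $\|\xi_l^\pm\|$ has conditional mean at most $s_l$. By bounded differences, it is sub-Gaussian about that mean with variance proxy $s_l^2$. Cauchy–Schwarz gives
$$E[e^{20z_l}\mid\text{tasks}]\le e^{1/2+1/8}\le2.\tag{3}$$

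**Step 1: the ideal level.** Let $\sigma_l=E\|X_l^+-X_l^-\|$ and $\Delta(W)=E\|p_{j+W}-p_{j-W}\|$. The function $E\|\sum_i\alpha_i\varepsilon_i\|$ is convex in each $\alpha_i$, and by Jensen's inequality it is minimized at $\alpha_i=0$. It is therefore nondecreasing in each $\alpha_i\ge0$. Comparing weights gives
$$E\|X_l^\pm\|\le\sigma_l,\qquad\Delta(2^l-1)\le\sigma_l\le\Delta(2^{l+1}-2),$$
and shows that $\Delta$ and $\sigma_l$ are nondecreasing. With (2) and (3), we obtain
$$E\|\hat p_l^--p_j\|^4\le C(\sigma_l+s_l)^4.\tag{4}$$

Let $l^*$ be the largest available level with $\sigma_l\le s_l$; note that $\sigma_0=0$. Then
$$s_{l^*}/2\le\rho_j\le2s_{l^*}.\tag{5}$$
For the upper bound, take $W=2^{l^*}-1$. For the lower bound, if $W<2^{l^*+2}-2$, the first term in $\rho_j$ is at least $s_{l^*}/2$. If a larger $W$ is admissible, level $l^*+1$ is available and $\Delta(W)\ge\sigma_{l^*+1}>s_{l^*}/2$.

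**Step 2: accidental agreement.** Let $A_l=\{\|\hat p_l^+-\hat p_l^-\|\le r_l\}$. For $l\ge1$, we claim that
$$P(A_l)\le\frac{Cr_l}{\sigma_l},\qquad P(A_l\mid\mathcal G_j)\le\frac{Cr_l}{\|\hat p_l^--p_j\|}.\tag{6}$$
Suppose $X$ is log-concave and $P(\|\xi\|\ge ir_l\mid X)\le2e^{-i}$ for all $i\ge0$. By (2),
$$P(\|X+\xi\|\le r_l)\le\sum_{i\ge0}P\big(ir_l\le\|X\|<(i+1)r_l\big)\,2e^{1-i}\le\frac{Cr_l}{E\|X\|}.$$
The first claim follows with $X=X_l^+-X_l^-$ and (3). For the second, condition on $\mathcal G_j$ and take $X=X_l^+-(\hat p_l^--p_j)$ and $\xi=\xi_l^+$. Since $X_l^+$ is centered and independent of $\mathcal G_j$, Jensen's inequality gives $E[\|X\|\mid\mathcal G_j]\ge\|\hat p_l^--p_j\|$.

**Step 3: the selected level.** We show that, for $i\ge0$,
$$P(\hat l\ge l^*+i)\le C2^{-i/2},\qquad P(\hat l\le l^*-i)\le C8^{-i}.\tag{7}$$
The first bound follows by summing (6), since $\sigma_l>s_{l^*+1}$ for $l>l^*$.

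For the second, we may assume $2\le i\le l^*$. Let $J=\{l:l^*-i<l\le l^*-i/2\}$, so that $|J|=\lfloor i/2\rfloor$. For $l\le l^*$, (2) gives
$$Ey_l^{12}\le C(s_{l^*}/s_l)^{12}=C2^{-6(l^*-l)}.$$
Outside an event of probability $C8^{-i}$, we therefore have $y_l\le1/4$ for all $l\le\max J$. Assume this holds.

If $l\in J$ satisfies $4z_{l'}\le1+l-l'$ for all $l'\le l$, then
$$\|\hat p_{l'}^--p_j\|+\|\hat p_{l'}^+-p_j\|\le(1+l-l')\,r_{l'}/2\qquad(l'\le l),$$
and $l$ is accepted by the triangle inequality. Hence, if $\hat l\le l^*-i$, every $l\in J$ has some $l'\le l$ with $1+l-l'<4z_{l'}$. A given $l'$ serves at most $(4z_{l'}-g_{l'})_+$ elements of $J$, where $g_{l'}=(\min J-l')_+$. Therefore
$$\sum_{l'\le\max J}(4z_{l'}-g_{l'})_+\ge|J|.$$
Given the tasks, the summands are independent. By (3), $E\exp(5(4z_{l'}-g_{l'})_+)$ is at most $2$ for $l'\in J$, and at most $1+2e^{-5g_{l'}}$ for $l'<\min J$. The displayed event thus has probability at most $C(2e^{-5})^{|J|}\le C8^{-i}$.

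**Step 4: parts (a)–(c).** Let $\pi_l=P(\hat l=l,\ \|\hat p_l^--p_j\|>tr_l)$. The second bound in (6), Markov's inequality and (4) give
$$\pi_l\le\frac Ct\cdot\frac{\sigma_l+s_l}{tr_l}.$$
For $l=0$ this follows from (4) alone. Together with (7),
$$\pi_{l^*-i}\le C\min(t^{-2},8^{-i})\le Ct^{-1}8^{-i/2}.$$
For $l>l^*$, put $x_l=\sigma_l/(tr_l)$. Using also the first bound in (6), we get $\pi_l\le Ct^{-1}\min(x_l,1/x_l)$. Since $x_{l+1}\ge\sqrt2x_l$, summation proves (a).

Part (b) follows from (5) and (7).

For (c), Cauchy–Schwarz, (4) and (7) bound the contribution of $\hat l=l^*-i$ by $Cs_{l^*}^22^i8^{-i/2}$, which is summable. If $\hat l>l^*$, the second acceptance condition gives
$$\|\hat p-p_j\|\le\|\hat p_{l^*}^--p_j\|+(1+\hat l-l^*)r_{l^*}.$$
By (4) and (7), this case also contributes at most $Cs_{l^*}^2$.

**Step 5: a single function.** Induction on the recursion for $n_j^{\leftarrow}$ gives
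$$n_j^{\leftarrow}=\min_{g:\ g_j=1}\Big\{n\sum_{i\ge j}g_i^2+\sum_{i>j}\frac{(g_i-g_{i-1})^2}{d_i}\Big\},\tag{8}$$
because $\min_x\{(1-x)^2/d+ax^2\}=1/(d+1/a)$. Here $0/0=0$, and a minimizer takes values in $[0,1]$. The mirror formula holds for $n_j^{\to}$.

Let $W\ge1$. If $j+W>k$, the choice $g\equiv1$ gives $n_j^{\leftarrow}\le nW$. Otherwise, let $g$ fall to zero at $j+W$ in steps proportional to $d_i$. This gives
$$n_j^{\leftarrow}\le nW+1/(d_{j+1}+\dots+d_{j+W}).$$
Consequently $W=\lfloor\underline n_j/(2n)\rfloor$ is admissible, and the variances on each side sum to at most $2/\underline n_j$. Hence $\rho_j\le(\sqrt2+2)/\sqrt{\underline n_j}$. ∎

**Proof of Proposition 5.** In (a), $\hat l$ is $\mathcal G_{2j-1}$-measurable. The drift part of $\tilde p_l-p_k$ is independent of $\mathcal G_{2j-1}$ and has the law of $X_l^-$. So (4) holds for $\tilde p_l-p_k$ conditionally on $\mathcal G_{2j-1}$, and the failure probability is at most
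$$\sum_lP(\hat l=l)\min\{1,\ C(\sigma_l+s_l)^2/(tr_l)^2\}.$$
Levels up to $l^*$ contribute at most $C/t^2$. By (6), a higher level contributes at most $Ct^{-1}\min(x_l,1/x_l)$, and we sum as in Step 4.

In (b), condition on $\mathcal G_j$ and put $u=|p_jf-\hat\theta|$. Step 2, applied to the now fixed function $f$, bounds the probability of agreement at level $l$ by $Cr_l/u$. Sum over the levels with $r_l<u/t$. ∎

## Appendix B. Proof of Theorem 3

**Part (a).** Use $V=1$. Let $x_l=r_l\sqrt n/\delta$ and $\lambda_l^2=C_2\log(ex_l)/n$.

- If $x_{\hat l}\le1$, report $\hat pf\pm C_1\hat r/\delta$.
- Otherwise, report the smallest interval containing $\hat pf\pm\lambda_{\hat l}$ and $\hat p_0^-f\pm\lambda_{\hat l}$.

In both cases, intersect with $[-1,1]$.

By Theorem 1(a), a failure in the first case has probability at most $\delta/2$ for large $C_1$. A failure in the second case at level $l$ requires $A_l$, and requires both $\hat p_l^-f$ and $\hat p_0^-f$ to miss $\theta_j$ by more than $\lambda_l$. The last two events are $\mathcal G_j$-measurable. By (6) and Hoeffding's inequality, the probability is at most
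$$C\frac{r_l}{\lambda_l}e^{-n\lambda_l^2/2}\le C\delta\,x_l(ex_l)^{-C_2/2}.$$
For $l=0$ the final bound follows from Hoeffding's inequality alone, since $\delta x_0=80$. The values $x_l>1$ form a geometric sequence, so the sum is at most $\delta/2$ for large $C_2$.

Let $\psi(r)^2=n^{-1}\log(1+nr^2/\delta^2)$. The length of the interval is at most
$$C\psi(\hat r)+|\hat pf-\theta_j|+|\hat p_0^-f-\theta_j|\,\mathbb 1\{x_{\hat l}>1\}.$$
Put $\rho=\underline n_j^{-1/2}\le n^{-1/2}$. By Theorem 1, Jensen's inequality and Cauchy–Schwarz, the three terms have expectations at most $C\psi(\rho)$, $C\rho$ and $C\min(n^{-1/2},\rho/\delta)$. Each is at most $C\psi(\rho)$.

**Part (b): the reference process.** Use distributions on two points at which $f=\pm1$, so that the path $\theta$ determines the tasks. Let $\zeta_1,\dots,\zeta_k$ be independent with the log-concave density $\cos^2(\pi x/2)$ on $[-1,1]$. Define $P^0$ by
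$$\theta_1=\zeta_1/8,\qquad\theta_i-\theta_{i-1}=\sqrt{d_i}\,\zeta_i/\sqrt{\operatorname{Var}\zeta_i}.$$
The condition on $(d_i)$ ensures $|\theta_i|\le1/4$.

The square root of this density is Lipschitz, so a shift by $x$ has Hellinger distance at most $C|x|$. Squared Hellinger distance is subadditive over products. For deterministic $\alpha$, this gives
$$\mathrm{TV}(\theta+\alpha,\theta)^2\le C\Big(\alpha_1^2+\sum_{i\ge2}\frac{(\alpha_i-\alpha_{i-1})^2}{d_i}\Big).\tag{9}$$
Similarly, samples from two fixed paths in $[-1/2,1/2]$ that differ by $e$ are at squared total variation distance at most $Cn\sum_ie_i^2$.

**A small lasting shift is invisible.** Fix $\lambda\le1/8$. For $|x|\le\lambda$ and $|s|\le2\lambda$, let $Q_{x,s}$ be the joint law of $\theta\sim P^0$ and of samples $D$ drawn from the path
$$\theta_i+x\mathbb 1\{i=j\}+s\mathbb 1\{i>j\}.$$
We can write $\mathbb 1\{i>j\}=\alpha_i+e_i$ with $0\le\alpha_i\le1$ and
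$$\alpha_1^2+\sum_{i\ge2}\frac{(\alpha_i-\alpha_{i-1})^2}{d_i}+n\sum_ie_i^2\le2\underline n_j .$$
If $\underline n_j=n_j^{\leftarrow}$, take $g$ from (8), with $\alpha_i=1-g_i$ for $i\ge j$ and $\alpha_i=0$ before. Otherwise take $g$ from the mirror formula, with $\alpha_i=g_i$ for $i\le j$ and $\alpha_i=1$ afterwards.

By (9) and the bound after it, the law of $(\theta+s\alpha,D)$ under $Q_{0,s}$ is within $C|s|\sqrt{\underline n_j}$ in total variation of the law of $(\theta,D)$ under $P^0$.

Suppose, for a contradiction, that $P^0(\hat U\le\theta_j+\lambda/8)>1/2$. Let
$$F=\{\hat U\le\theta_j+\lambda/4\},\qquad s_0=\min(c_1\underline n_j^{-1/2},\lambda/8),$$
with $c_1$ small. Then $Q_{0,s}(F)\ge1/4$ for $|s|\le s_0$. Changing $x$ affects only $D_j$, and Cauchy–Schwarz gives $Q_{0,s}(F)^2\le(1+4x^2/3)^nQ_{x,s}(F)$. Thus
$$Q_{x,s}(F)\ge e^{-2n\lambda^2}/16\qquad(|x|\le\lambda,\ |s|\le s_0).\tag{10}$$

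**Two changes can cancel.** Let $U,U'$ be independent of each other and of $\theta$, and uniform on $[-1,1]$. Add $\lambda U$ to the $j$-th change (to $\theta_1$ if $j=1$), and add $\lambda U'$ to the next change if there is one.

The new process satisfies (LC-A). It mixes the laws $Q_{x,s}$ with $x=\lambda U$ and $s=\lambda(U+U')$, and its value at task $j$ is $\theta_j+x$. The guarantee fails on $F$ whenever $x>\lambda/4$. The event $\{\lambda/4<x\le\lambda/2,\ |s|\le s_0\}$ has probability $s_0/(8\lambda)$, so (10) yields
$$\delta\ge\frac{s_0}{128\lambda}e^{-2n\lambda^2}.\tag{11}$$

Take $\lambda=c_2\Lambda_j$ with $c_2\le1/8$, and put $y=\sqrt{n/\underline n_j}/\delta\le1/\delta$. Then $e^{-2n\lambda^2}\ge(1+y^2)^{-1/4}$. If $s_0=\lambda/8$, (11) gives $\delta\ge c\sqrt\delta$, which is false for small $\delta$. Otherwise it gives
$$128c_2\ge\frac{c_1y}{(1+y^2)^{1/4}\sqrt{\log(1+y^2)}}.$$
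The right side has a positive infimum over $y>0$, so this is false for small $c_2$.

**Part (c).** Take $U,U'$ to be uniform signs instead. The process satisfies (Evo-A), and $(x,s)=(\lambda,0)$ has probability $1/4$. Now (10) gives $\delta\ge e^{-2n\lambda^2}/64$. With $\lambda=c_2\min\{1,\sqrt{\log(1+\delta^{-2})/n}\}$, this again gives the false inequality $\delta\ge c\sqrt\delta$. ∎

## Appendix C. Proof of Theorem 4

Norms in this appendix are Euclidean. Let $N=nk$ and $\tau_j=p_j\Phi$. Put $\beta=1$ under (Mart-A) and $\beta=2$ under (Evo-A), and let $B_*=N^{2/(4\beta+1)}$. Then
$$\bar n=B_*^{2\beta}=N/\sqrt{B_*},\qquad B_*\le k^{4/5}.$$

### C.1 Upper bound

We may assume $N\ge C_\delta$, since otherwise $\hat\tau_j=0$ and $\hat\lambda=1$ suffice.

Let $W_0$ be the largest power of two not exceeding $\bar n/n$. We build one candidate for each $i\ge0$ with $W=2^{-i}W_0\ge1$. Fix $i$ and set
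$$w=\min(W,\lfloor k/B_*\rfloor),\qquad B=\lfloor k/w\rfloor-1,\qquad\eta=\delta2^{-i/2}/30 .$$
Then $Bw\ge(1-\delta/3)k$ and $B\ge c\max(B_*,2^i)$. If $w<W$, we also have $nw\sqrt B\ge c\bar n$. Since $\bar n\ge2^inW$, in all cases
$$\frac1{nw\sqrt B}\le\frac{C2^{-i/2}}{nW},\qquad B^{-\beta}\le\frac{C2^{-i/2}}{\sqrt{nW}}.\tag{12}$$

Let $\tilde\tau_j$ be the sample mean of $\Phi$ over tasks $\max(1,j-W+1),\dots,j$. Let $I_1,\dots,I_{B+1}$ be the first consecutive blocks of $w$ tasks, and let $\bar\tau_b$ be the average of $\tau_j$ over $I_b$. For $j\in I_b$ with $b\le B$, define
$$u_j=\|\tau_j-\tilde\tau_j\|,\qquad v_j=\|\bar\tau_{b+1}-\tilde\tau_j\|.$$
Let $q_b$ be the average of $v_j^2$ over $I_b$, and let $q=B^{-1}\sum_bq_b$. We first estimate $q$, and then show that it controls the errors $u_j$.

**Step 1: estimating $q$.** Split each sample set into two parts of size at least $n/3$. Let $Y_b'$ and $Y_b''$ be the means of $\Phi$ over the first and second parts in block $b$. Define
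$$T_b=\frac1w\sum_{j\in I_b}\langle Y_{b+1}'-\tilde\tau_j,\ Y_{b+1}''-\tilde\tau_j\rangle,\qquad T=\frac1B\sum_{b\le B}T_b .$$
Condition on the tasks. The errors of $Y'_{b+1}$ and $Y''_{b+1}$ are independent, centered, and independent of earlier samples. Their mean squared norms are at most $\nu=3/(nw)$. Expanding the inner product shows that the $q_b-T_b$ are martingale differences with conditional variances at most $2\nu q_b+\nu^2$.

The inequality of Dubins and Savage (1965) states that a square-integrable martingale $M$ started at zero, with sum of conditional variances $\langle M\rangle$, satisfies
$$P(\exists t:\ M_t\ge a+\kappa\langle M\rangle_t)\le1/(1+a\kappa)\qquad(a,\kappa>0).$$
Take $\kappa=1/(4\nu\sqrt B)$ and $a=1/(\eta\kappa)$. With probability at least $1-\eta$, we obtain
$$q\le2T+\frac{9\nu}{\eta\sqrt B}.$$

**Step 2: most blocks have small changes.** Under (Evo-A),
$$\sum_{j\ge2}\operatorname{ess\,sup}\|\varepsilon_j\Phi\|\le2.\tag{13}$$
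Indeed, for a measurable set $S$, independence and $p_k(S)\ge0$ give
$$\sum_j\operatorname{ess\,sup}(-\varepsilon_j(S))\le Ep_1(S).$$
Each term is nonnegative because $E\varepsilon_j(S)=0$. For a finite partition, $\sum_S|\varepsilon_j(S)|=2\sum_S(-\varepsilon_j(S))_+$. Summing over the partition proves (13) for simple $\Phi$, and uniform approximation gives the general case.

Under (Evo-A), let $\gamma=12/(\delta B)$. Call $b$ *light* if the terms of (13) indexed by $I_b\cup I_{b+1}$ sum to at most $\gamma$. At most $\delta B/3$ blocks are not light. Under (Mart-A), let $\gamma=2$ and call every block light.

In both cases lightness is deterministic, $|u_j-v_j|\le\gamma$ on light blocks, and $\gamma/B\le C_\delta B^{-\beta}$.

**Step 3: from $v_j$ to $u_j$.** Jensen's inequality gives $E[v_j\mid\mathcal G_j]\ge u_j$. Let $Z_b$ be the average of $u_j-v_j$ over $I_b$. It is $\mathcal G_{(b+1)w}$-measurable, and $E[Z_b\mid\mathcal G_{(b-1)w}]\le0$.

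Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, a sum over the light blocks of one parity satisfies
$$E\exp\sum_b\Big(\frac{Z_b}{2\gamma}-\frac{Z_b^2}{4\gamma^2}\Big)\le1 .$$
Apply Markov's inequality to both parities and use $Z_b^2\le\gamma|Z_b|$. With probability at least $1-2\eta$,
$$\sum_{b\text{ light}}Z_b\le\frac12\sum_{b\text{ light}}|Z_b|+4\gamma\log(1/\eta).$$
Each $|Z_b|$ is at most the block average of $u_j+v_j$. Rearranging and applying Cauchy–Schwarz gives
$$\frac1{Bw}\sum_{b\text{ light}}\ \sum_{j\in I_b}u_j\le3\sqrt q+\frac{8\gamma\log(1/\eta)}B .$$

By Step 1 and (12), the right side is at most $\delta\lambda_i/3$, where
$$\lambda_i=C_\delta\big(\sqrt{T_+}+(nW)^{-1/2}\big).$$
So at most $\delta k/3$ tasks in light blocks have $u_j>\lambda_i$. At most $2\delta k/3$ tasks lie outside light blocks. The candidate $((\tilde\tau_j)_j,\lambda_i)$ is therefore valid with probability at least $1-3\eta$. These failure probabilities sum over $i$ to less than $\delta/2$.

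Add one more candidate: the single-task means with radius $2/(\delta\sqrt n)$. It misses at most $\delta^2k/4$ tasks in expectation, so it fails with probability at most $\delta/4$. Output the candidate with the smallest radius. It is valid with probability at least $1-\delta$.

**Step 4: the radius.** The variance bound in Step 1 gives $E(T-q)^2\le(2\nu Eq+\nu^2)/B$. Hence $ET_+\le2Eq+2\nu/\sqrt B$.

The drift part of $\bar\tau_{b+1}-\tilde\tau_j$ is a sum of orthogonal changes, with weights in $[0,1]$ and indices in $(j-W,j+2W]$. Its sampling part has mean squared norm at most $1/(n\min(j,W))$. Averaging over $j$ gives
$$Eq\le C\Big(Wd+\frac1{nW}+\frac{\log k}N\Big)\le C\Big(Wd+\frac1{nW}\Big).$$
Thus $E\lambda_i\le C_\delta(Wd+1/(nW))^{1/2}$. If $nd\le1$, use a candidate whose $W$ is within a factor two of $\min\{(nd)^{-1/2},W_0\}$. If $nd>1$, use the single-task candidate. This proves (a).

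### C.2 Lower bound

Use two-point distributions as in Appendix B. The constant sequence is $\theta\equiv0$. Let
$$w=4\lceil k/B_*\rceil,\qquad B=\lfloor k/w\rfloor,\qquad a=c_0B_*^{-\beta}=c_0/\sqrt{\bar n}.$$
For $N\ge C$, we have $cB_*\le B\le B_*$ and $Bw\ge7k/8$.

In each of $B$ consecutive blocks of length $w$, independently choose one of its four quarters uniformly at random. Put $\theta_j=-3a$ on that quarter and $\theta_j=a$ on the rest of the block. Put $\theta_j=0$ after the last block.

**These paths resemble the constant sequence.** Let $\theta'$ be an independent copy of $\theta$. In each block, $\sum_j\theta_j\theta_j'$ equals $3wa^2$ with probability $1/4$, and $-wa^2$ otherwise. By Hoeffding's lemma, the chi-squared divergence between the sample laws under this mixture and under $\theta\equiv0$ satisfies
$$1+\chi^2=E\prod_j(1+\theta_j\theta_j')^n\le\exp(2Bn^2w^2a^4)\le\exp(Cc_0^4).$$
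For small $c_0$, their total variation distance is at most $1/4$.

**Each path is typical for a process in the model.** Fix one of the paths. It has at most $4B$ nonzero steps, each of size at most $4a$. Let $\pi=1/(40B)$. Independently keep each step $\Delta$ with probability $1-\pi$, and otherwise replace it by $\Delta-\Delta/\pi$. The resulting changes have mean zero, and the process follows the fixed path with probability at least $0.9$.

For (Evo-A), its values are bounded by $3a+640aB^2$. For (Mart-A), freeze the process after its first replacement, so that its values are bounded by $3a+160aB$. In each model the bound is at most $1$ for small $c_0$, so the process is admissible. Consequently, when the samples come from the fixed path, the guarantee fails with probability at most $\delta/0.9\le1/9$.

Every such path has $\theta_j=a$ on at least $21k/32$ tasks. If more than half of the $\hat U_j$ are below $a$, more than $5k/32>\delta k$ tasks are missed. That event therefore has probability at most $1/9$ under the mixture, and at most $1/9+1/4<1/2$ under $\theta\equiv0$. This proves (b). ∎
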